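# Adversarially Robust Hypothesis Transfer: The Exact Rate of Regularized ERM, and How Unequal Weights Improve It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis transfer under test-time attacks. The learner adds a kernel correction to a fixed auxiliary model and fits the correction by adversarial regularized empirical risk minimization (A-RERM). The loss is bounded, monotone and smooth, and the resulting objective is non-convex. Wang & Arora (2024) introduced this rule and stated an excess robust risk of order $n^{-1/4}$.

We show that the worst-case rate of A-RERM is $n^{-2/5}$, up to logarithmic factors. The upper bound holds with high probability and does not depend on the dimension, the attack or the complexity of the auxiliary model. The lower bound holds for every non-constant loss of the above kind, even if an oracle tunes the regularization parameter. For losses with a $\nu$-Hölder derivative, the exact exponent is $(1+\nu)/(4+\nu)$.

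We then show that the slow rate comes from weighting all examples equally. If the sample is cut into $\log_2 n$ blocks with geometrically decreasing weights, a single weighted A-RERM attains the optimal rate $\tilde{\mathcal O}(n^{-1/2})$ for smooth losses.

## 1. Introduction

Robust models are expensive to train, so they are often obtained by adapting an existing model with adversarial training (Madry et al., 2018). Hypothesis transfer learning (HTL) is a simple description of this practice. The learner receives auxiliary hypotheses $f_1^{\rm aux},\dots,f_k^{\rm aux}$, which may be arbitrarily complex, and predicts with

$$h_{\mathrm w}(\cdot)+\sum_{j=1}^k\beta_jf_j^{\rm aux}(\cdot).$$

The correction $h_{\mathrm w}$ belongs to a simple class, typically a reproducing kernel Hilbert space (RKHS). Wang & Arora (2024) proposed to choose it by minimizing the robust training loss plus a strongly convex penalty of weight $\lambda$. How well does this rule, A-RERM, generalize?

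The answer is classical if either the attack or the non-convexity is removed. Without an attack, uniform convergence gives excess risk $\tilde{\mathcal O}(n^{-1/2})$. With a convex Lipschitz loss, stability gives the same rate. Both arguments fail for a non-convex loss under attack. The robust loss class need not converge uniformly, and for small $\lambda$ one changed example can move the minimizer to a different basin. The analysis of Wang & Arora (2024) rests on a uniform convergence step that is not valid, and their generalization bound is false as stated (Proposition 4.3). We prove three results.

In Section 3, we show that A-RERM nevertheless generalizes in any dimension and under any attack. For smooth losses its generalization gap is

$$\tilde{\mathcal O}\Big(\sqrt{L^{\rm aux}_{\rm adv}/(\lambda n)}+1/(\lambda^{3/2}n)\Big),$$

where $L^{\rm aux}_{\rm adv}$ is the robust risk of the auxiliary model. Its excess robust risk is $\tilde{\mathcal O}(n^{-2/5})$.

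In Section 4, we show that the term $1/(\lambda^{3/2}n)$ and the rate $n^{-2/5}$ cannot be improved for any non-constant bounded, monotone, smooth loss. The sigmoid is one example.

In Section 5, we show that fixed, unequal weights on the i.i.d. examples reduce this term to $1/(\lambda n)$, its value for convex losses.

The table summarizes the worst-case behavior, omitting logarithms.

| Rule and loss | Gap is small once | Excess risk |
|---|---|---|
| A-RERM, convex loss or no attack (known) | $\lambda\gg n^{-1}$ | $n^{-1/2}$ |
| A-RERM, smooth loss | $\lambda\gg n^{-2/3}$ (tight) | $n^{-2/5}$ (tight) |
| A-RERM, Lipschitz loss | $\lambda\gg n^{-1/2}$ (tight) | $n^{-1/4}$ (tight) |
| Tapered A-RERM, smooth loss | $\lambda\gg n^{-1}$ | $n^{-1/2}$ (tight) |

### 1.1. Related Work

**Hypothesis Transfer Learning.** Kuzborskij & Orabona (2013; 2017) analyzed regularized ERM started from auxiliary hypotheses and obtained rates that improve with the quality of those hypotheses. Wang & Arora (2024) formulated the adversarial version. The setting and the rule A-RERM are theirs.

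**Robust Generalization Guarantees.** Uniform convergence bounds for robust losses generally need a special match between the model and the attack, or pay for a dimension or width (Yin et al., 2019; Awasthi et al., 2020; Mustafa et al., 2022). Under arbitrary attacks, robust ERM can fail (Montasser et al., 2019). Positive results in that generality use other learners, such as boosted or bagged ensembles. See Attias & Hanneke (2023) for regression, and Montasser (2026) and Hanneke & Shaeiri (2026) for VC classes. To our knowledge, no valid dimension-free bound was known for A-RERM with small $\lambda$ and a non-convex loss.

**Stability and Stochastic Optimization.** Regularized ERM is stable for convex losses (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Stability bounds for gradient-based adversarial training contain a term that grows with the attack radius (Xing et al., 2021; Xiao et al., 2022). Our losses are quasi-convex. Hazan et al. (2015) study such losses when their minibatch averages remain locally quasi-convex, which we do not assume.

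**Origins of the Techniques.** Our upper bound adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). It also uses information-theoretic generalization bounds and their chaining (Xu & Raginsky, 2017; Asadi et al., 2018; Bu et al., 2020), dyadic conditional expectations (Bousquet et al., 2020), and conditioning on a bad event (Marton, 1986).

Our lower bound uses directions that only unseen examples penalize, as in Shalev-Shwartz et al. (2010) and Feldman (2016). It writes the sample into the parameter vector, as in Burla & Livni (2026). Its new ingredient is a graph coloring enforced by the negative curvature of the loss.

Geometric schedules over disjoint batches appear in the phased algorithms of Feldman et al. (2020) for private convex optimization. Here such a schedule appears inside one objective.

## 2. Problem Setup

**Notation.** Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq[-1,1]$. The sample $\mathcal S=(\mathrm z_1,\dots,\mathrm z_n)$, with $n\ge4$, is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. A predictor $f$ has loss $\phi(yf(\mathrm x))$ on $\mathrm z=(\mathrm x,y)$. All losses and learning rules are assumed measurable.

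**Assumption 1.** The function $\phi:\mathbb R\to[0,M]$ is non-increasing and $G$-Lipschitz. A number $\nu\in[0,1]$ is given, and if $\nu>0$ then $|\phi'(s)-\phi'(s')|\le H|s-s'|^\nu$ for all $s,s'$.

The case $\nu=1$ is the smooth setting of Wang & Arora (2024). The case $\nu=0$ requires no derivative.

**Adversarial Attacks.** An input $\mathrm x$ may be replaced by any point of a non-empty set $\mathcal B(\mathrm x)\subseteq\mathcal X$. The upper bounds allow arbitrary sets. The lower bounds use the $\ell_p$-balls $\mathcal B_p(\mathrm x,\alpha)$.

### 2.1. Robust Transfer from Auxiliary Hypotheses

The auxiliary model $f^{\rm aux}=\sum_j\beta_jf_j^{\rm aux}$ is an arbitrary fixed function.

**Assumption 2.** The parameter set $\mathcal W$ is a closed convex subset of a separable Banach space and contains $0$. The map $\mathrm w\mapsto h_{\mathrm w}(\mathrm x)$ is linear, with $|h_{\mathrm w}(\mathrm x)|\le\sqrt\kappa\,\|\mathrm w\|$. The regularizer $\Omega:\mathcal W\to\mathbb R_+$ is lower semicontinuous and $2$-strongly convex, with $\Omega(0)=0$.

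The main example is an RKHS whose kernel is bounded by $\kappa$, with $\Omega=\|\cdot\|^2$. Other moduli of strong convexity are handled by rescaling the norm.

The assumption also covers learning $\beta$ jointly with the correction, a variant that Wang & Arora (2024) suggest without analysis. For this, append the change in $\beta$ to $\mathrm w$ and add $\sup_{\mathrm x}\sum_jf_j^{\rm aux}(\mathrm x)^2$ to $\kappa$.

The robust loss and the robust population and empirical risks are

$$\tilde\ell(\mathrm w,\mathrm z)=\sup_{\tilde{\mathrm x}\in\mathcal B(\mathrm x)}\phi\big(y(h_{\mathrm w}(\tilde{\mathrm x})+f^{\rm aux}(\tilde{\mathrm x}))\big),$$

$$L_{\rm adv}(\mathrm w)=\mathbb E_{\mathrm z\sim\mathcal D}\,\tilde\ell(\mathrm w,\mathrm z),\qquad \widehat L_{\rm adv}(\mathrm w)=\frac1n\sum_{i=1}^n\tilde\ell(\mathrm w,\mathrm z_i).$$

We write $L^{\rm aux}_{\rm adv}=L_{\rm adv}(0)$. A-RERM solves

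$$\min_{\mathrm w\in\mathcal W}\ \widehat L_{\rm adv}(\mathrm w)+\lambda\Omega(\mathrm w).\tag{1}$$

An *$\varepsilon$-solution* is a point whose objective value is within $\varepsilon$ of the infimum. It may be selected by any rule, including a randomized one.

### 2.2. What Remains of Convexity

For the upper bounds, divide $\phi$, $\lambda$ and $\varepsilon$ by $\max\{1,M,G\sqrt\kappa,H\kappa^{(1+\nu)/2}\}$, taking $H=0$ if $\nu=0$. This changes only constants. The proofs then use the problem only through the following properties.

**Lemma 2.1.** For every $\mathrm z$ and every bounded random element $X$ of $\mathcal W$:

- **(P1)** $\tilde\ell(\cdot,\mathrm z)$ takes values in $[0,1]$ and is $1$-Lipschitz.
- **(P2)** The sublevel sets of $\tilde\ell(\cdot,\mathrm z)$ are closed and convex.
- **(P3)** $\tilde\ell(\mathbb EX,\mathrm z)\le\mathbb E\,\tilde\ell(X,\mathrm z)+(\mathbb E\|X-\mathbb EX\|^2)^{(1+\nu)/2}$.
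- **(P4)** $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\,\Omega(X)-\Omega(\mathbb EX)$, and $\|\mathrm w\|^2\le\Omega(\mathrm w)$ on $\mathcal W$.

Our upper bounds therefore hold for every stochastic optimization problem satisfying (P1)–(P4). Property (P2) is not preserved by averaging, so (1) can have exponentially many local minima.

## 3. Robust Generalization Guarantees

The notation $\tilde{\mathcal O}$ hides powers of $\log(n/\delta)$ and the dependence on $M,G,H,\kappa$. Define

$$\Gamma_\nu(\lambda)=\lambda^{-1-\nu/2}\,n^{-(1+\nu)/2},\qquad\text{so that}\qquad\Gamma_1(\lambda)=\frac1{\lambda^{3/2}n},\quad\Gamma_0(\lambda)=\frac1{\lambda\sqrt n}.$$

### 3.1. Bounding the Robust Generalization Gap

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold. Fix $\lambda\in(0,1]$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, and let $\widehat{\mathrm w}$ be an $\varepsilon$-solution of (1). With probability at least $1-\delta$,

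$$\big|L_{\rm adv}(\widehat{\mathrm w})-\widehat L_{\rm adv}(\widehat{\mathrm w})\big|\le\tilde{\mathcal O}\left(\frac{(L^{\rm aux}_{\rm adv})^{\nu/(1+\nu)}}{\sqrt{\lambda n}}+\Gamma_\nu(\lambda)+\sqrt{\frac\varepsilon\lambda}\right),$$

with the convention $0^0=1$.

For $\nu=1$, the first term has the size of the usual Rademacher bound without an attack. For fixed $\lambda$ and an exact solution, the gap is $\tilde{\mathcal O}(1/n)$ when $L^{\rm aux}_{\rm adv}=\mathcal O(1/n)$. This confirms the qualitative conclusion of Wang & Arora (2024) that a robust initialization gives a fast rate.

The second term arises as follows. Hide $m$ examples, and replace $\widehat{\mathrm w}$ by its conditional mean given the others. For a convex loss, this moves $\widehat{\mathrm w}$ by about $\sqrt m/(\lambda n)$. We show that the same holds for a smooth non-convex loss, provided we also condition on about $1/\lambda$ of the training losses of $\widehat{\mathrm w}$. This extra information changes the law of a hidden example by about $1/\sqrt{\lambda m}$. The product of the two quantities is $\Gamma_1(\lambda)$ for every $m$, and we sum over dyadic values of $m$.

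### 3.2. Excess Robust Risk

**Theorem 3.2.** In the setting of Theorem 3.1, with probability at least $1-\delta$,

$$L_{\rm adv}(\widehat{\mathrm w})\le\inf_{\mathrm w\in\mathcal W}\big\{L_{\rm adv}(\mathrm w)+\lambda\Omega(\mathrm w)\big\}+\tilde{\mathcal O}\left(\Gamma_\nu(\lambda)+\sqrt{\frac{L^{\rm aux}_{\rm adv}}n}+\sqrt{\frac\varepsilon\lambda}\right).$$

In particular, for $\tau\ge1$, $\varepsilon=0$ and $\lambda=(\tau^2n^{1+\nu})^{-1/(4+\nu)}$,

$$L_{\rm adv}(\widehat{\mathrm w})-\inf_{\Omega(\mathrm w)\le\tau}L_{\rm adv}(\mathrm w)\le\tilde{\mathcal O}\Big(\tau^{\frac{2+\nu}{4+\nu}}\,n^{-\frac{1+\nu}{4+\nu}}\Big).$$

For smooth losses and constant $\tau$, the better of this $\lambda$ and $\lambda=1$ gives excess risk $\tilde{\mathcal O}(\min\{n^{-2/5},\,L^{\rm aux}_{\rm adv}+1/n\})$.

## 4. Matching Lower Bounds

A single point of negative curvature in the loss is enough to make these bounds tight.

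**Definition (Bend).** The loss $\phi$ has a *bend of order $\nu$* if there are $s_0,a'\in\mathbb R$ and $a,\mu,\varrho>0$ such that $\psi(s)=\phi(s_0-s)$ satisfies

$$\psi(s')-\psi(s)\ge a(s'-s)\quad\text{for }-\varrho\le s\le s'\le\varrho,\tag{2}$$

$$\psi(s)=\psi(0)+a's-\mu|s|^{1+\nu}+o(|s|^{1+\nu})\quad\text{as }s\to0.\tag{3}$$

*Every non-constant loss satisfying Assumption 1 with $\nu=1$ has a bend of order $1$.* Indeed, a bounded non-constant function on $\mathbb R$ is not convex. Since $\phi'$ is Lipschitz, there is a point $s_0$ where $\phi''$ exists and is negative. We have $\phi'(s_0)<0$, since otherwise $s_0$ would maximize $\phi'$ and $\phi''(s_0)$ would vanish. Continuity of $\phi'$ gives (2), and Taylor's theorem gives (3).

For $\nu<1$, an example is any admissible loss with $\psi(s)=1+s-|s|^{1+\nu}/4$ near $0$.

Fix any $p\in[1,\infty]$ and $\alpha>0$. An *instance* consists of a dimension, a distribution, one continuous auxiliary hypothesis and a kernel bounded by $4$. The attack is $\mathcal B_p(\mathrm x,\alpha)$, the set $\mathcal W$ is the whole RKHS, and $\Omega=\|\cdot\|^2$. In the next two theorems, $\phi$ satisfies Assumption 1 and has a bend of order $\nu$. The positive constants $c,n_0$ depend only on $\phi$.

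**Theorem 4.1.** For $n\ge n_0$ and $0<\lambda\le\log^{-11}n$, there is an instance on which, with probability at least $1-1/n$, every minimizer of (1) satisfies

$$\widehat L_{\rm adv}(\widehat{\mathrm w})\le L^{\rm aux}_{\rm adv}\qquad\text{and}\qquad L_{\rm adv}(\widehat{\mathrm w})\ge L^{\rm aux}_{\rm adv}+\frac{c\min\{1,\Gamma_\nu(\lambda)\}}{\log^5n}.$$

**Theorem 4.2.** For $n\ge n_0$, there is an instance with $|f^{\rm aux}|\le1/c$ on which the following holds with probability at least $1-1/n$. For all $\lambda>0$ simultaneously, every minimizer of (1) satisfies

$$L_{\rm adv}(\widehat{\mathrm w})-\min_{\|\mathrm w\|\le1}L_{\rm adv}(\mathrm w)\ge\frac{c\,n^{-\frac{1+\nu}{4+\nu}}}{\log^5n}.$$

So no way of choosing $\lambda$, whether from data or with knowledge of $\mathcal D$, improves the exponent.

The construction has one overfitting candidate for each possible sample. With a convex loss, the regularizer would average the candidates of nearby samples, and the overfitting would disappear. We give different colors to samples that differ in at most about $1/\lambda$ examples. The bend makes it costly to average different colors, so the minimizer stays close to a single candidate.

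The same construction shows that the earlier generalization bound cannot hold as stated.

**Proposition 4.3.** For large $n$, there are a strictly decreasing smooth loss and an instance with the following properties. The quantities $M,H,\kappa$ and $\sup|f^{\rm aux}|$ are bounded by absolute constants, and $L^{\rm aux}_{\rm adv}=\mathcal O(1/n)$. With probability at least $1-1/n$, A-RERM with $\lambda=(\log n)/n$ has generalization gap at least a constant times $\log^{-13}n$.

For these parameters, Theorem 3.1 of Wang & Arora (2024) asserts a gap of $\mathcal O(n^{-1/2})$. The problem lies in the proof of their Theorem A.5. It treats the worst-case perturbations as fixed points, although they depend on the hypothesis inside the Rademacher supremum.

## 5. Optimal Robust Generalization via Tapered Weights

Let $q=\lfloor\log_2n\rfloor$. Split $[n]$ into blocks $B_1,\dots,B_q$ whose sizes differ by at most one. Give each $i\in B_j$ the weight $\sigma(i)=2^{j-q}$, and let $Z=\sum_i\sigma(i)$. *Tapered A-RERM* solves

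$$\min_{\mathrm w\in\mathcal W}\ \frac1Z\sum_{i=1}^n\sigma(i)\,\tilde\ell(\mathrm w,\mathrm z_i)+\lambda\Omega(\mathrm w).\tag{4}$$

**Theorem 5.1.** Suppose Assumptions 1 and 2 hold with $\nu=1$. Fix $\lambda\in(0,1]$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$, and let $\widehat{\mathrm w}$ be an $\varepsilon$-solution of (4). With probability at least $1-\delta$,

$$L_{\rm adv}(\widehat{\mathrm w})\le\inf_{\mathrm w\in\mathcal W}\big\{L_{\rm adv}(\mathrm w)+\lambda\Omega(\mathrm w)\big\}+\tilde{\mathcal O}\left(\frac1{\lambda n}+\sqrt{\frac{L^{\rm aux}_{\rm adv}}n}+\sqrt{\frac\varepsilon\lambda}\right).$$

The bound of Theorem 3.1 also holds for the weighted training loss, with $1/(\lambda n)$ in place of $\Gamma_1(\lambda)$.

For $\tau\ge1$, $\varepsilon=0$ and $\lambda=(\tau n)^{-1/2}$, the excess risk over $\{\Omega\le\tau\}$ is $\tilde{\mathcal O}(\sqrt{\tau/n})$. No learner has a better exponent in general. With the sigmoid loss and a single unperturbed input, it would have to find the sign of a label bias of order $n^{-1/2}$.

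To see why the weights help, recall that the proof approaches $\widehat{\mathrm w}$ by hiding examples of smaller and smaller total influence. With equal weights, this means hiding fewer and fewer examples, and a small hidden set is easily biased. With tapered weights, the hidden set always has at least about $n/\log n$ members.

## 6. Conclusion and Discussion

For smooth bounded losses, A-RERM has a dimension-free excess robust risk of order $n^{-2/5}$, and this exponent is exact. Tapering the weights of the training examples improves it to $n^{-1/2}$.

Our results concern global solutions, exact or approximate, and do not address the cost of finding them. They require (P2), so they do not cover corrections that are themselves multi-neuron ReLU networks. The lower bounds use a dimension exponential in $n\log n$ and attacks that move the kernel features by a constant amount. We leave open the exact rate for a fixed kernel and a small attack radius.

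## A. Missing Proofs in Sections 2, 3 and 5

*Proof of Lemma 2.1.* For a fixed perturbation $\tilde{\mathrm x}$, the loss is a monotone Lipschitz function of an affine function of $\mathrm w$. It satisfies (P1) and (P2), and both properties survive a supremum.

Let $Y=y(h_X(\tilde{\mathrm x})+f^{\rm aux}(\tilde{\mathrm x}))$. If $\nu>0$, expanding $\phi$ at $\mathbb EY$ gives $\phi(\mathbb EY)\le\mathbb E\phi(Y)+H\,\mathbb E|Y-\mathbb EY|^{1+\nu}$. If $\nu=0$, the same holds with $G$ in place of $H$. We have $\phi(Y)\le\tilde\ell(X,\mathrm z)$ and $|Y-\mathbb EY|\le\sqrt\kappa\|X-\mathbb EX\|$. Jensen's inequality and a supremum over $\tilde{\mathrm x}$ give (P3).

For $s\in(0,1)$, Jensen's inequality and strong convexity give

$$\Omega(\mathbb EX)\le\mathbb E\,\Omega(sX+(1-s)\mathbb EX)\le s\,\mathbb E\,\Omega(X)+(1-s)\Omega(\mathbb EX)-s(1-s)\mathbb E\|X-\mathbb EX\|^2.$$

Likewise, $0\le\Omega(s\mathrm w)\le s\Omega(\mathrm w)-s(1-s)\|\mathrm w\|^2$. Rearranging, dividing by $s$ and letting $s\to0$ proves (P4). ∎

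### A.1. A Common Framework

We write $\ell,L$ for $\tilde\ell,L_{\rm adv}$. The relation $x\lesssim y$ means $x\le C\log^C(n/\delta)\,y$ for an absolute constant $C$, and $x\approx y$ means $x\lesssim y\lesssim x$. Put

$$\zeta=n^{-3}+\varepsilon,\qquad\Lambda=\log(3n^3/\delta).$$

We treat both rules together. Each uses $q=\lfloor\log_2n\rfloor$ blocks $B_j$ of size $m_j$, and gives weight $\sigma(i)=\sigma_j$ to every $i\in B_j$.

- *Plain case.* All $\sigma_j=1$. We take $m_j=2^{j-1}$ for $j<q$, and $B_q$ holds the remaining indices. Set $\Gamma=\Gamma_\nu(\lambda)$.
- *Tapered case.* The blocks and weights are those of Section 5, and $\nu=1$. Set $\Gamma=1/(\lambda n)$.

With $Z=\sum_i\sigma(i)$, both cases satisfy

$$\sigma_j\le\sigma_l\le1\ \text{ and }\ m_j\lesssim m_l\ \text{ for }j\le l,\qquad\sigma_jm_j\approx2^j,\qquad m_q\approx Z\approx n.\tag{5}$$

Let $\widehat L=Z^{-1}\sum_i\sigma(i)\ell(\cdot,\mathrm z_i)$ and $\Delta=L-\widehat L$. We may assume $\lambda\ge1/n$, because otherwise $\Gamma\ge1$.

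The main estimate is a bound in expectation. It is stated for a class of laws large enough to include conditioning on a bad event.

**Proposition A.1.** Fix $0<\omega\le2/\lambda$. Let $(\mathrm z_1,\dots,\mathrm z_n,\widehat{\mathrm w})$ have a joint law such that:

1. the law is invariant under permutations of the $\mathrm z_i$ within each block;
2. $(\mathrm z_1,\dots,\mathrm z_n)$ has density at most $1/\delta$ with respect to $\mathcal D^n$;
3. almost surely, $\widehat{\mathrm w}$ minimizes $\widehat L+\lambda\Omega$ to within $\varepsilon$, and $\Omega(\widehat{\mathrm w})\le\omega$.

Then

$$\big|\mathbb E[\Delta(\widehat{\mathrm w})-\Delta(0)]\big|\lesssim\Xi:=\frac{(\lambda\omega+\zeta)^{\nu/(1+\nu)}}{\sqrt{\lambda n}}+\Gamma+\sqrt{\frac\zeta\lambda}.$$

Until the proposition is proved, all expectations refer to this law.

### A.2. Sketches of the Minimizer

Let $V_i$ be $\ell(\widehat{\mathrm w},\mathrm z_i)$ rounded up to a multiple of $n^{-3}$. For $J\subseteq A\subseteq[n]$, let $\mathcal F_{A,J}$ be generated by $(\mathrm z_i)_{i\in A}$ and $(V_i)_{i\in J}$.

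**Lemma A.2.** For each $l\in[q]$ and $t\ge1$, there are non-random sets $J\subseteq A$, a number $R>0$, and an $\mathcal F_{A,J}$-measurable $\bar{\mathrm w}\in\mathcal W$ with the following properties.

(a) $|J|\le\Lambda t$. For $j\le l$, the set $A\cap B_j$ is an initial segment of $B_j$ of length at most $m_j/2$.

(b) $\mathbb E\|\bar{\mathrm w}-\widehat{\mathrm w}\|^2\le R^2\le\omega+\zeta/\lambda$.

(c) With $r_i=\ell(\bar{\mathrm w},\mathrm z_i)-\ell(\widehat{\mathrm w},\mathrm z_i)$,

$$\lambda R^2+\frac1n\sum_i\sigma(i)\big(|\mathbb Er_i|+\mathbb Er_i^2\big)\lesssim\mathcal E:=\max\Big\{\frac{\sigma_l\sqrt{m_l}}nR,\ \Big(\frac{R^2}t\Big)^{\frac{1+\nu}2},\ \zeta\Big\}.$$

We call $\bar{\mathrm w}$ the *sketch at $(l,t)$*.

*Proof.* **Choosing the sets.** Define

$$\mathrm w_{A,J}=\mathbb E[\widehat{\mathrm w}\mid\mathcal F_{A,J}],\qquad Q(A,J)=\mathbb E\,\Omega(\widehat{\mathrm w})-\mathbb E\,\Omega(\mathrm w_{A,J})+\zeta/\lambda.$$

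We have $\zeta/\lambda\le Q\le\omega+\zeta/\lambda$, so $\log Q$ varies by at most $\Lambda$. Among pairs $J\subseteq A$ with $A\supseteq B_{l+1}\cup\dots\cup B_q$, choose one that minimizes

$$\log Q(A,J)+\frac{|J|}t+2\Lambda\sum_{j\le l}\frac{|A\cap B_j|}{m_j}.$$

Comparison with the smallest admissible pair shows that the last two terms sum to at most $\Lambda$. By permutation invariance, we may take each $A\cap B_j$ to be an initial segment. This proves (a).

Set $\bar{\mathrm w}=\mathrm w_{A,J}$ and $R^2=Q(A,J)$. Applying (P4) conditionally gives (b).

**Revealing one more example.** Let $\theta_i=0$ for $i\in A$, and $\theta_i=2\Lambda/m_j$ for $i\in B_j\setminus A$. Put

$$\mathrm w_i'=\mathrm w_{A\cup\{i\},J},\qquad\mathrm w_i''=\mathrm w_{A\cup\{i\},J\cup\{i\}}.$$

By (P4), enlarging a pair lowers $Q$ by at least the mean squared displacement of the conditional mean. By minimality, an enlargement of $(A,J)$ that raises the penalty by $\theta$ lowers $Q$ by at most $(1-e^{-\theta})R^2\le\theta R^2$. Hence

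$$\mathbb E\|\mathrm w_i'-\bar{\mathrm w}\|^2\le\theta_iR^2,\qquad\max\big\{\mathbb E\|\mathrm w_i''-\bar{\mathrm w}\|^2,\ \mathbb E\|\mathrm w_i''-\mathrm w_i'\|^2\big\}\le(\theta_i+1/t)R^2.\tag{6}$$

Given $\mathcal F_{A\cup\{i\},J\cup\{i\}}$, the point $\widehat{\mathrm w}$ lies in the fixed set $\{\mathrm w:\ell(\mathrm w,\mathrm z_i)\le V_i\}$. By (P2), so does its conditional mean $\mathrm w_i''$. Therefore

$$r_i\le\tilde r_i+n^{-3},\qquad\text{where }\tilde r_i=\ell(\bar{\mathrm w},\mathrm z_i)-\ell(\mathrm w_i'',\mathrm z_i).$$

The function $F(r)=r+r^2/2$ is non-decreasing and $2$-Lipschitz on $[-1,1]$. So $F(r_i)\le F(\tilde r_i)+2n^{-3}$.

If $\theta_i\ge1/t$, then (P1) and (6) give $\mathbb EF(\tilde r_i)\le\frac32\mathbb E|\tilde r_i|\le3R\sqrt{\theta_i}$.

If $\theta_i<1/t$, use (P1) to pass from $\bar{\mathrm w}$ to $\mathrm w_i'$. Then apply (P3) to $\mathrm w_i''$ conditionally on $\mathcal F_{A\cup\{i\},J}$, which fixes $\mathrm z_i$. This gives the first bound below, and (P1) gives the second:

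$$\mathbb E\tilde r_i\le R\sqrt{\theta_i}+(2R^2/t)^{\frac{1+\nu}2},\qquad\mathbb E\tilde r_i^2\le\min\{1,2R^2/t\}\le(2R^2/t)^{\frac{1+\nu}2}.$$

In both cases,

$$\mathbb Er_i+\tfrac12\mathbb Er_i^2\le e_i:=3R\sqrt{\theta_i}+3(R^2/t)^{\frac{1+\nu}2}+2n^{-3}.\tag{7}$$

By (5), $Z^{-1}\sum_i\sigma(i)e_i\lesssim\mathcal E$.

**Using optimality.** Comparing the objective at $\widehat{\mathrm w}$ and at $\bar{\mathrm w}$, and taking expectations, gives

$$Z^{-1}\sum_i\sigma(i)\,\mathbb Er_i\ge\lambda\,\mathbb E[\Omega(\widehat{\mathrm w})-\Omega(\bar{\mathrm w})]-\varepsilon\ge\lambda R^2-2\zeta.$$

Consequently, $\lambda R^2+Z^{-1}\sum_i\sigma(i)(e_i-\mathbb Er_i)\lesssim\mathcal E$. By (7), $e_i-\mathbb Er_i\ge\frac12\mathbb Er_i^2\ge0$, and so $|\mathbb Er_i|\le e_i+(e_i-\mathbb Er_i)$. This proves (c). ∎

Let $i_j$ be the last index of $B_j$. For the sketch at $(l,t)$ and each $j\le l$, define

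$$b_j=|\mathbb Er_{i_j}|,\qquad s_j^2=\mathbb Er_{i_j}^2,\qquad\chi_j=\min\{1,t/m_j\},\qquad c_j=s_j\sqrt{\chi_j}+\min\{1,R\}\chi_j.$$

The next lemma says that a hidden example behaves almost like a fresh one.

**Lemma A.3.** Let $\bar{\mathrm w}$ and $\bar{\mathrm w}'$ be the sketches at $(l,t)$ and $(l',t')$, where $t\le t'\le2t$. Primes mark the quantities of the second sketch. For $j\le\min\{l,l'\}$,

$$\big|\mathbb E[L(\bar{\mathrm w})-L(\bar{\mathrm w}')]-\mathbb E[r_{i_j}-r'_{i_j}]\big|\lesssim c_j+c_j'+n^{-3}.$$

Only measurability and properties (a) and (b) of the sketches are needed.

*Proof.* Let $U=((\mathrm z_i)_{i\in A\cup A'},(V_i)_{i\in J\cup J'})$. The $V$-part of $U$ takes at most $K=e^{3\Lambda^2t}$ values.

Take densities with respect to $\mathcal D$ in each $\mathrm z_i$ and counting measure in the $V$-part. The joint density of $U$ and the remaining examples is at most $1/\delta$. The reference measure for $U$ has total mass at most $K$. So, outside an event of probability at most $n^{-3}$, the density of $U$ at its realized value is at least $n^{-3}/K$. Call such values *typical*.

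For typical $U$, the remaining examples have conditional density at most $n^3K/\delta$. Their relative entropy with respect to the product measure is therefore $\lesssim t$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By (a) and permutation invariance, at least $m_j/2$ of these marginals equal $P_U$, the conditional law of $\mathrm z_{i_j}$. Hence, for typical $U$,

$$\mathsf h^2:=\int\big(\sqrt{d\mathcal D}-\sqrt{dP_U}\big)^2\le\min\{2,\mathrm{KL}(P_U\|\mathcal D)\}\lesssim\chi_j.$$

The function $f=\ell(\bar{\mathrm w},\cdot)-\ell(\bar{\mathrm w}',\cdot)$ is determined by $U$, and the quantity to be bounded is $|\mathbb E\int f\,d(\mathcal D-P_U)|$. Apply the identity $x-y=2\sqrt y(\sqrt x-\sqrt y)+(\sqrt x-\sqrt y)^2$ to the two densities. Cauchy–Schwarz then gives

$$\Big|\int f\,d(\mathcal D-P_U)\Big|\le2\mathsf h\,\|f\|_{L_2(P_U)}+\mathsf h^2\sup|f|.$$

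We have $\mathbb E\|f\|_{L_2(P_U)}\le s_j+s_j'$. By (P1) and (b), $\mathbb E\sup|f|\le\min\{1,R\}+\min\{1,R'\}$. Finally, $\chi_j\le\chi_j'$, and atypical values of $U$ contribute at most $2n^{-3}$. ∎

### A.3. Chaining the Sketches

Let $\Lambda_1\ge1$ be the polylogarithmic factor hidden in Lemma A.2(c). Let $t_*$ be the least power of two that exceeds $\Lambda_1n^{1-\nu}\lambda^{-\nu}$. In the plain case, $\sqrt{t_*}/(\lambda n)\lesssim\Gamma$. In the tapered case, $t_*\lesssim1/\lambda$.

**Lemma A.4.** Consider the sketch at $(l,t)$, where $t\le t_*$ and either $l=q$ or $t=t_*$.

1. $2^{j-l}c_j\lesssim\Xi$ for all $j\le l$.
2. If $t=t_*$, then $2^{j-l}b_j\lesssim\Xi$ for all $j\le l$.
3. If $(l,t)=(1,t_*)$, then $R\lesssim\Xi$.

*Proof.* Put $\mathcal E^*=n\mathcal E/(\sigma_lm_l)$. At least $m_j/2$ indices $i\in B_j$ have $r_i$ distributed as $r_{i_j}$. So Lemma A.2, (P1) and (5) give

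$$b_j\le s_j\le R,\qquad2^{j-l}(b_j+s_j^2)\lesssim\mathcal E^*,\qquad2^{j-l}\chi_j\lesssim t/m_l.$$

It follows that $2^{j-l}b_j\lesssim\min\{R,\mathcal E^*\}$, and that

$$2^{j-l}c_j\lesssim\min\Big\{R,\ \ R\sqrt{\tfrac t{m_l}},\ \ \sqrt{\tfrac{\mathcal E^*t}{m_l}}+\min\{1,R\}\tfrac t{m_l}\Big\}.\tag{8}$$

We now use $\lambda R^2\le\Lambda_1\mathcal E$ and distinguish which term attains the maximum in $\mathcal E$.

*Case 1: $\mathcal E=\zeta$.* Then $R\lesssim\sqrt{\zeta/\lambda}$, and all three claims follow.

*Case 2: $\mathcal E=\sigma_l\sqrt{m_l}R/n$.* Then

$$R\lesssim\frac{\sigma_l\sqrt{m_l}}{\lambda n},\qquad\mathcal E^*=\frac R{\sqrt{m_l}}\lesssim\frac1{\lambda n}\le\Gamma.$$

This gives claim 2. It also gives claim 3, since $\sigma_1\sqrt{m_1}\lesssim1$. For claim 1 in the plain case, the second entry of (8) is $\lesssim\sqrt{t_*}/(\lambda n)$. In the tapered case, $m_l\approx n$ and $t\lesssim1/\lambda$, so the third entry is $\lesssim1/(\lambda n)$.

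*Case 3: $\mathcal E=(R^2/t)^{(1+\nu)/2}$.* Then

$$R^{1-\nu}\le\Lambda_1\lambda^{-1}t^{-(1+\nu)/2}.\tag{9}$$

Suppose first that $t=t_*$. By the choice of $t_*$, (9) implies $R^{1-\nu}<(\sqrt{t_*}/(\lambda n))^{1-\nu}$. This is impossible if $\nu=1$. If $\nu<1$, we are in the plain case and $R\lesssim\Gamma$, which gives all three claims.

Otherwise $l=q$, so $m_l\approx n$ and $\mathcal E^*\approx\mathcal E$, and only claim 1 is needed. Since $\lambda R^2\lesssim\mathcal E$,

$$t\mathcal E=R^2\mathcal E^{-\frac{1-\nu}{1+\nu}}\lesssim\frac{(\lambda R^2)^{\frac{2\nu}{1+\nu}}}\lambda\le\frac{(\lambda\omega+\zeta)^{\frac{2\nu}{1+\nu}}}\lambda.$$

Also, by (9),

$$\min\{1,R\}\frac tn\le R^{1-\nu}\frac tn\lesssim\frac{t_*^{(1-\nu)/2}}{\lambda n}\lesssim\Gamma.$$

So the third entry of (8) is $\lesssim\Xi$. ∎

*Proof of Proposition A.1.* Write $\mathrm w^{l,t}$ for the sketch at $(l,t)$, and let $\pi_j=\sigma_jm_j/Z\approx2^{j-q}$. For a random point $\mathrm w$, define

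$$\mathcal G(\mathrm w)=\sum_{j=1}^q\pi_j\,\mathbb E[L(\mathrm w)-\ell(\mathrm w,\mathrm z_{i_j})].$$

Permutation invariance gives $\mathcal G(\widehat{\mathrm w})=\mathbb E\Delta(\widehat{\mathrm w})$ and $\mathcal G(0)=\mathbb E\Delta(0)$. With $r_i$ taken from the sketch at $(q,t_*)$,

$$\mathcal G(\widehat{\mathrm w})-\mathcal G(0)=\big[\mathcal G(\mathrm w^{q,t_*})-\mathcal G(0)\big]+\mathbb E\big[L(\widehat{\mathrm w})-L(\mathrm w^{q,t_*})\big]+\sum_j\pi_j\,\mathbb Er_{i_j}.$$

We show that each of the three terms is $\lesssim\Xi$ in absolute value.

For the first term, follow the chain $0,\mathrm w^{q,1},\mathrm w^{q,2},\mathrm w^{q,4},\dots,\mathrm w^{q,t_*}$. By (P4), the point $0$ satisfies (a) and (b) with $l=q$, $t=1$, $A=J=\emptyset$ and $R^2=\omega$. For this point, $\pi_jc_j\lesssim\sqrt{\omega/n}\lesssim\Xi$. By Lemmas A.3 and A.4, every step of the chain changes $\mathcal G$ by $\lesssim\Xi$. There are only logarithmically many steps.

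For the second term, follow the chain $\mathrm w^{q,t_*},\mathrm w^{q-1,t_*},\dots,\mathrm w^{1,t_*},\widehat{\mathrm w}$. For the step from $l$ to $l-1$, Lemma A.3 with $j=l-1$ bounds the change in $\mathbb EL$ by $\lesssim b_j+b_j'+c_j+c_j'+n^{-3}$. This is $\lesssim\Xi$ by Lemma A.4. By (P1), the last step changes $\mathbb EL$ by at most the value of $R$ at $(1,t_*)$, which is also $\lesssim\Xi$.

The third term is bounded by claim 2 of Lemma A.4. ∎

### A.4. Proof of Theorems 3.1, 3.2 and 5.1

Return to $\mathcal S\sim\mathcal D^n$, and fix $\omega$. Consider the event that $\Omega(\widehat{\mathrm w})\le\omega$ and that $\Delta(\widehat{\mathrm w})-\Delta(0)$ exceeds the bound of Proposition A.1.

Suppose this event has probability at least $\delta$. Condition on it, and then permute the examples uniformly at random within each block, keeping $\widehat{\mathrm w}$ fixed. The permutation changes neither $\widehat L$ nor $\Delta$. The resulting law satisfies the hypotheses of Proposition A.1 and violates its conclusion. So the event has probability less than $\delta$. The same argument applies with the sign reversed.

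Comparison with $0$ shows that $\lambda\Omega(\widehat{\mathrm w})\le\widehat L(0)+\varepsilon\le2$. Take a union bound over the $\mathcal O(\log n)$ dyadic values of $\lambda\omega$ in $[n^{-3}/2,2]$, and rescale $\delta$. With probability at least $1-\delta/2$,

$$|\Delta(\widehat{\mathrm w})-\Delta(0)|\lesssim\frac{(\lambda\Omega(\widehat{\mathrm w})+\zeta)^{\nu/(1+\nu)}}{\sqrt{\lambda n}}+\Gamma+\sqrt{\frac\varepsilon\lambda}.\tag{10}$$

Fix a non-random $\mathrm w^\circ$ that minimizes $L+\lambda\Omega$ to within $1/n$ and has $L(\mathrm w^\circ)\le L(0)$. Each weight $\sigma(i)/Z$ is $\lesssim1/n$. So Bernstein's inequality gives, with probability at least $1-\delta/2$,

$$|\Delta(0)|+|\Delta(\mathrm w^\circ)|\lesssim\sqrt{L^{\rm aux}_{\rm adv}/n}+1/n.\tag{11}$$

For $x\ge0$ and $K\ge1$, the weighted AM–GM inequality gives

$$\frac{Kx^{\nu/(1+\nu)}}{\sqrt{\lambda n}}\le x+K^2(\lambda n)^{-(1+\nu)/2}\le x+K^2\Gamma.\tag{12}$$

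**Generalization gap.** By (11), $\lambda\Omega(\widehat{\mathrm w})+\zeta\lesssim L^{\rm aux}_{\rm adv}+(1/n+\varepsilon)$. Insert this in (10), and bound the contribution of $1/n+\varepsilon$ by (12). Adding the bound (11) on $|\Delta(0)|$ proves Theorem 3.1 and its tapered version.

**Excess risk.** Apply (12) with $x=\lambda\Omega(\widehat{\mathrm w})+\zeta$ and with $K$ equal to the factor hidden in (10). Together with (11), this gives

$$L(\widehat{\mathrm w})\le\widehat L(\widehat{\mathrm w})+\lambda\Omega(\widehat{\mathrm w})+\tilde{\mathcal O}\Big(\Gamma+\sqrt{L^{\rm aux}_{\rm adv}/n}+\sqrt{\varepsilon/\lambda}\Big).$$

The first two terms on the right sum to at most $\widehat L(\mathrm w^\circ)+\lambda\Omega(\mathrm w^\circ)+\varepsilon$. Applying (11) to $\mathrm w^\circ$ proves Theorems 3.2 and 5.1. ∎

## B. Missing Proofs in Section 4

### B.1. The Instance

Let $\psi$ satisfy (2) and (3), let $n$ be large, and put $\theta=1/200$. The parameters are an integer $1\le N\le n/\log^2n$, numbers $\xi,\eta>0$, and $\gamma\in[0,1]$. Set

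$$R=\eta\sqrt N,\qquad r=\lfloor N/(320\log n)\rfloor.$$

**Examples.** The distribution is uniform on a set $\mathcal U$ of $4Nn^3$ identifiers. Half of them are *plain*. The others are divided into $2N$ equal groups, labeled $(i,+)$ and $(i,-)$ for $i\in[N]$.

A set $T\subseteq\mathcal U$ is *balanced* if $|T|=n$ and $T$ has between $(1-\theta)n/(4N)$ and $(1+\theta)n/(4N)$ members in each group. By the Chernoff bound and a union bound, with probability at least $1-1/n$ the sample has no repetition and forms a balanced set $S$.

**Colors.** There is a set of at least $e^{N/32}$ vectors in $\{\pm1\}^N$ whose pairwise inner products are at most $N/4$. It can be chosen greedily, since by Hoeffding's inequality each vector excludes at most a fraction $e^{-N/32}$ of the cube.

For a balanced $T$, at most $(n|\mathcal U|)^{2r}\le n^{10r}\le e^{N/32}$ balanced sets $T'$, including $T$, have $|T\setminus T'|\le2r$. Greedy coloring therefore assigns one of these vectors $\mathrm c_T$ to each balanced $T$ so that

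$$0<|T\setminus T'|\le2r\quad\Longrightarrow\quad\langle\mathrm c_T,\mathrm c_{T'}\rangle\le N/4.\tag{13}$$

**Parameters.** A parameter is a tuple $\mathrm w=(b,\mathrm m,\mathrm u,o,\mathrm v)$. Here $b,o\in\mathbb R$, $\mathrm m\in\mathbb R^{\mathcal U}$ and $\mathrm u\in\mathbb R^N$. The vector $\mathrm v$ has one coordinate for each balanced set, with unit vectors $\mathrm e_T$. Define

$$f_j(\mathrm w)=\begin{cases}\gamma(1-b)&\text{if }j\text{ is plain},\\ \pm u_i-o&\text{if }j\text{ is in group }(i,\pm).\end{cases}$$

For balanced $T$, let $\mathrm w_T=(0,\ \xi\mathbf 1_T,\ \eta\mathrm c_T,\ o_T,\ R\mathrm e_T)$. The number $o_T$ is chosen so that $f_j(\mathrm w_T)$ sums to zero over the non-plain $j\in T$. Balance implies $|o_T|\le\theta\eta/(1-\theta)\le2\theta\eta$.

Put $\mathrm w_\emptyset=0$ and $\mathrm w^*=(1,0,0,0,0)$. Let $\mathcal K$ be the polytope of all points

$$b\,\mathrm w^*+\sum_T\pi_T\mathrm w_T,$$

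where $b\in[0,1]$ and $\pi$ is a probability distribution on the balanced sets together with $\emptyset$.

Let $\Pi_j$ be the projection onto the span of $\{\mathrm e_T:j\notin T\}$, and define

$$g_j(\mathrm w)=(\xi-m_j)+\|\Pi_j\mathrm v\|+f_j(\mathrm w).$$

Each $g_j$ is convex and $2$-Lipschitz, and its first two terms are non-negative on $\mathcal K$.

**Lemma B.1.** There is an instance in which $\tilde\ell(\mathrm w,j)=\psi(g_j(\mathrm w))$ for $\mathrm w\in\mathcal K$, and in which every minimizer of (1) lies in $\mathcal K$. If $\sqrt n\,\xi$ and $R$ are $\mathcal O(1)$, then $\sup|f^{\rm aux}|\le|s_0|+\mathcal O(1)$.

*Proof.* Let $d$ be the dimension of $\mathrm w$. Identify $j$ with an example $(\mathrm x_j,+1)$, where the balls $\mathcal B_p(\mathrm x_j,\alpha)\subset\mathbb R^d$ are disjoint. Let $\mathcal X$ be their union. Let $\Phi$ map each of these balls radially onto the Euclidean ball of radius $2$ about the origin. Take the kernel $\langle\Phi(\mathrm x),\Phi(\mathrm x')\rangle$, so that $h_{\mathrm w}=\langle\mathrm w,\Phi\rangle$ has RKHS norm $\|\mathrm w\|$. On the $j$-th ball, set

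$$f^{\rm aux}(\mathrm x)=s_0-\min_{\mathrm w'\in\mathcal K}\big[g_j(\mathrm w')+\langle\mathrm w',\Phi(\mathrm x)\rangle\big].$$

This function is continuous. It obeys the stated bound because $\|\mathrm w'\|^2\le1+n\xi^2+3R^2$ on $\mathcal K$. By monotonicity of $\psi$ and the minimax theorem,

$$\tilde\ell(\mathrm w,j)=\psi\Big(\min_{\mathrm w'\in\mathcal K}\big[g_j(\mathrm w')+2\|\mathrm w'-\mathrm w\|\big]\Big).$$

This equals $\psi(g_j(\mathrm w))$ on $\mathcal K$, since $g_j$ is $2$-Lipschitz.

Projecting a point $\mathrm w\notin\mathcal K$ onto $\mathcal K$ moves it strictly closer to every point of $\mathcal K$, including $0$. So the projection increases no loss and strictly decreases the norm. ∎

### B.2. The Minimizer Overfits

**Lemma B.2.** Suppose that $\gamma+2\eta+\xi\le\varrho$, and that the remainder in (3) is at most $\theta\mu\eta^{1+\nu}$ in absolute value for $|s|\le2\eta$. Suppose also that

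$$4|a'|\eta+2\lambda n\xi^2\le\frac{a\xi}2,\qquad3\lambda R^2\le\theta\mu\eta^{1+\nu},\qquad\mu\eta^{1+\nu}\le\frac{a\xi N}{640\,n\log n}.\tag{14}$$

If the sample is a balanced set $S$, then every minimizer of (1) has $\|\mathrm v\|\ge R/2$.

*Proof.* Let $\mathrm w=b\,\mathrm w^*+\sum_T\pi_T\mathrm w_T$ be a minimizer. We compare it with $\mathrm w'=b\,\mathrm w^*+\mathrm w_S$. Put

$$D=\mathbb E_{T\sim\pi}|S\setminus T|,\qquad\iota=\|\mathrm u\|^2/R^2\in[0,1].$$

**Membership.** For $j\in S$ we have $g_j(\mathrm w')=f_j(\mathrm w')$. Monotonicity and (2) give

$$\psi(g_j(\mathrm w))\ge\psi(f_j(\mathrm w))+a(\xi-m_j),\qquad\text{where}\quad\sum_{j\in S}(\xi-m_j)=\xi D.$$

For plain $j$, moreover, $f_j(\mathrm w)=f_j(\mathrm w')$.

**Curvature.** Let $S_1$ be the set of non-plain members of $S$. At any point of $\mathcal K$ we have $|u_i|\le\eta$ and $|o|\le2\theta\eta$. For $j$ in group $(i,\pm)$, it follows that $|f_j|\le2\eta$ and that $\big||f_j|^{1+\nu}-|u_i|^{1+\nu}\big|\le5\theta\eta^{1+\nu}$. By (3) and balance, at every point of $\mathcal K$,

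$$\Big|\frac1n\sum_{j\in S_1}\big[\psi(f_j)-\psi(0)-a'f_j\big]+\frac\mu{2N}\sum_{i=1}^N|u_i|^{1+\nu}\Big|\le7\theta\mu\eta^{1+\nu}.$$

By the choice of $o_T$, we have $|\sum_{j\in S_1}f_j(\mathrm w_T)|\le4\eta|S\setminus T|$. So $\sum_{j\in S_1}f_j$ vanishes at $\mathrm w'$ and has absolute value at most $4\eta D$ at $\mathrm w$.

The average $N^{-1}\sum_i|u_i|^{1+\nu}$ equals $\eta^{1+\nu}$ at $\mathrm w'$. At $\mathrm w$, it is at most $\eta^{1+\nu}\iota^{(1+\nu)/2}\le\eta^{1+\nu}(1+\iota)/2$. Combining these facts,

$$\widehat L_{\rm adv}(\mathrm w)-\widehat L_{\rm adv}(\mathrm w')\ge\frac Dn\big(a\xi-4|a'|\eta\big)+\mu\eta^{1+\nu}\Big(\frac{1-\iota}4-14\theta\Big).$$

**Regularizer.** Since $m_j^2\ge\xi^2-2\xi(\xi-m_j)$, we have $\|\mathrm w\|^2-\|\mathrm w'\|^2\ge-2\xi^2D-3R^2$.

Let $\pi_{\rm far}$ be the probability under $\pi$ that $|S\setminus T|>r$. This event includes $T=\emptyset$. We have $D\ge\pi_{\rm far}N/(320\log n)$. Optimality of $\mathrm w$ and (14) now give

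$$0\ge\mu\eta^{1+\nu}\Big(\pi_{\rm far}+\frac{1-\iota}4-15\theta\Big).$$

Hence $\pi_{\rm far}\le15\theta$ and $\iota\ge1-60\theta$.

**Coloring.** Draw $T,T'$ independently from $\pi$, and put $\mathrm c_\emptyset=0$. Then $\iota=\mathbb E\langle\mathrm c_T,\mathrm c_{T'}\rangle/N$. If neither set is far and $T\ne T'$, then (13) applies. Therefore

$$\iota\le\frac14+\frac34\Big(\sum_{T\ne\emptyset}\pi_T^2+2\pi_{\rm far}\Big).$$

We conclude that $\|\mathrm v\|^2/R^2=\sum_{T\ne\emptyset}\pi_T^2\ge1-110\theta\ge1/4$. ∎

### B.3. Proofs of the Lower Bounds

For a uniformly random identifier $j$,

$$\mathbb E\|\Pi_j\mathrm v\|^2=(1-n/|\mathcal U|)\|\mathrm v\|^2.\tag{15}$$

Since $\|\Pi_j\mathrm v\|\le\|\mathrm v\|$, this gives $\mathbb E\|\Pi_j\mathrm v\|\ge\|\mathrm v\|/2$. Suppose that $\gamma+2\eta+\xi+R\le\varrho$. Then (2) and the Lipschitz property show that every $\mathrm w\in\mathcal K$ satisfies

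$$L_{\rm adv}(\mathrm w)-\psi(\xi)\ge\frac a2\|\mathrm v\|+\frac{a\gamma}2(1-b)-G(\eta+\xi).\tag{16}$$

Every example has loss $\psi(\xi)$ at $\mathrm w^*$. If $\gamma=0$, the same is true at $0$.

**Choice of parameters.** Let $n^{-(1+\nu)/(2+\nu)}\le\lambda_0\le\log^{-11}n$, so that $\Gamma_\nu(\lambda_0)\le1$. Put $t_0=n^{1-\nu}\lambda_0^{-\nu}$, which lies in $[\log^{11}n,\,n]$. Choose

$$\xi=\frac a{8\lambda_0n},\qquad\eta=\frac\xi{\log^4n},\qquad N=\Big\lfloor\frac{t_0}{\log^2n}\Big\rfloor.$$

As $n\to\infty$, the following hold uniformly in $\lambda_0$:

- $2\lambda_0n\xi^2=a\xi/4$ and $\eta=o(\xi)$.
- $\lambda_0R^2/\eta^{1+\nu}=\lambda_0N\eta^{1-\nu}\le(a/8)^{1-\nu}/\log^2n\to0$.
- $\eta^{1+\nu}\le(a/8)^\nu\,\xi t_0/(n\log^4n)=o\big(\xi N/(n\log n)\big)$.
- $R=\Theta(\Gamma_\nu(\lambda_0)/\log^5n)\to0$ and $\xi=o(R)$.

So if $\gamma\to0$ and $n$ is large, (16) holds and Lemma B.2 applies to every $\lambda\le\lambda_0$.

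*Proof of Theorem 4.1.* Take $\gamma=0$ and $\lambda_0=\max\{\lambda,n^{-(1+\nu)/(2+\nu)}\}$. Then $\Gamma_\nu(\lambda_0)=\min\{1,\Gamma_\nu(\lambda)\}$. Every minimizer has $\widehat L_{\rm adv}(\widehat{\mathrm w})\le\widehat L_{\rm adv}(0)=\psi(\xi)=L^{\rm aux}_{\rm adv}$. On a balanced sample, Lemma B.2 and (16) give

$$L_{\rm adv}(\widehat{\mathrm w})-L^{\rm aux}_{\rm adv}\ge aR/4-o(R).\qquad∎$$

*Proof of Theorem 4.2.* Take $\lambda_0=n^{-(1+\nu)/(4+\nu)}$, for which $\Gamma_\nu(\lambda_0)=\lambda_0$, and take $\gamma=\lambda_0/(2G)$. Since $\lambda_0\ge n^{-2/5}$, we have $\sqrt n\,\xi\to0$. So $f^{\rm aux}$ is bounded by a constant.

Let the sample be balanced. If $\lambda\le\lambda_0$, then $\|\mathrm v\|\ge R/2$ by Lemma B.2. If $\lambda>\lambda_0$, replacing $b$ by $0$ lowers the penalty by $\lambda b^2$ and raises the training loss by at most $G\gamma b$. Optimality then forces $b\le1/2$. In both cases, (16) gives

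$$L_{\rm adv}(\widehat{\mathrm w})-L_{\rm adv}(\mathrm w^*)\ge\frac a4\min\{R,\gamma\}-o(R)\ge\frac{c\,\lambda_0}{\log^5n}.$$

Since $\|\mathrm w^*\|=1$, the theorem follows. ∎

*Proof of Proposition 4.3.* Let

$$\psi_1(s)=\frac6{1+e^{-s-1}}+4\max\{s-1,0\}^2.$$

This function is positive and strictly increasing, has a Lipschitz derivative, and is at least $s^2$ for $s\ge0$. It satisfies (2) and (3) with $\nu=1$ and absolute constants $a_1,a_1',\mu,\varrho_1$.

Let $\chi(x)=x$ on $[0,1]$ and $\chi(x)=2-1/x$ for $x\ge1$. Define

$$\psi_n(s)=\psi_1(\sqrt n\,s)/n,\qquad\psi=\chi\circ\psi_n,\qquad\phi(s)=\psi(-s).$$

The function $\psi_n$ is non-negative and $\mathcal O(1)$-smooth, so $(\psi_n')^2=\mathcal O(\psi_n)$. Since $\chi'$ and $x\chi''(x)$ are bounded, $\phi$ is $\mathcal O(1)$-smooth. It is also strictly decreasing and bounded by $2$.

For large $n$, the function $\psi$ satisfies (2) and (3) with $a=a_1/\sqrt n$, $a'=a_1'/\sqrt n$, $\varrho=\varrho_1/\sqrt n$ and the same $\mu$. The remainder in (3) is $o(s^2)$, uniformly in $n$, as $\sqrt n\,s\to0$. Take

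$$\lambda=\frac{\log n}n,\qquad\gamma=0,\qquad\xi=\frac a{8\log n},\qquad\eta=\frac\xi{\log^4n},\qquad N=\Big\lfloor\frac n{\log^3n}\Big\rfloor.$$

Then $\sqrt n\,\xi\to0$, $2\lambda n\xi^2=a\xi/4$, $|a'|\eta=o(a\xi)$ and $\lambda N\to0$. Also, $a\xi N/(n\log n)=\Theta(\xi^2/\log^3n)$, which is much larger than $\eta^2$. So Lemma B.2 applies, with $R=\Theta(\log^{-13/2}n)$.

On a balanced sample, every minimizer has $\|\mathrm v\|\ge R/2$. By (15) and Markov's inequality, at least half of the identifiers have $\|\Pi_j\mathrm v\|\ge R/4$. For these identifiers, $g_j(\widehat{\mathrm w})\ge R/4-2\eta\ge R/5$, so the loss is at least $R^2/25$. Hence $L_{\rm adv}(\widehat{\mathrm w})\ge R^2/50$, whereas

$$\widehat L_{\rm adv}(\widehat{\mathrm w})\le L^{\rm aux}_{\rm adv}=\psi(\xi)=\mathcal O(1/n).\qquad∎$$
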